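# The Price of Forgetting in Dynamic Budget Management for Mixed-Criticality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic mixed-criticality model of Gu and Easwaran, the high-criticality tasks share one execution budget, which we call the pool. Each task is charged for its longest job in the current busy interval, and low-criticality service is degraded when the charges exceed the pool. A natural way to postpone this mode-switch is to stop charging for a job $k$ periods after its release. We show that this has a price that no scheduler avoids and that does not vanish as $k$ grows. For implicit-deadline sporadic tasks on one processor that can be shared fluidly, we give a utilization test that is sufficient for every $k\ge 8$. If the test fails, then for every finite $k$ some system of at most three tasks with the same utilizations is unschedulable. For $8\le k<\infty$, the largest safe pool shrinks by a factor whose supremum is $e/(e-1)$, and the optimal speedup factor rises from $4/3$ to about $1.369$. For $k=1$ the supremum is $e$. The same test governs online schedulers that must restore full service once the jobs of the last $k$ periods fit in the pool, a guarantee that per-task budgets provide at no cost.

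## I. Introduction

A mixed-criticality (MC) system runs high-criticality (HC) and low-criticality (LC) tasks on a processor that cannot accommodate all their worst-case execution times at once. In the **static model** of Vestal [1], each HC task has its own optimistic budget. The first overrun moves the system from LC mode to HC mode, where LC service is reduced.

Gu and Easwaran [2] replaced these budgets by a single pool. In their **dynamic model**, the runtime strategy MEBA records the largest execution time of each HC task in the current busy interval. It switches mode when the corresponding utilizations add up to more than the pool. They proved that MEBA switches no earlier than any fixed division of the same pool, and asked whether other statistics of past executions could postpone the switch further.

**Motivation.** MEBA forgets nothing until the processor idles. One long job of a frequent task can therefore occupy part of the pool for thousands of periods, and long jobs that occur far apart can together cause a switch. The obvious remedy is to take the maximum over a sliding window. One would expect a long enough window to be almost as safe as the full history.

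We show that this is false. Suppose a task with a short period runs alongside a job with a long deadline, and reduces its demand as the long job progresses. The window forgets the early demand, but the delay it caused remains. When the pool finally overflows, it is too late to finish the long job.

**Contributions.** We consider implicit-deadline sporadic tasks on one processor. A pool is *safe* if it works for all task systems with the given utilizations, whatever their periods. Our lower bounds hold for all algorithms, and our positive results use processor sharing.

**1) Exact test for finite memory (Section IV):** We determine the largest safe pool when jobs are remembered for $k$ periods and $8\le k<\infty$. It does not depend on $k$, and the lower bound holds for every finite $k$. The same test applies if, instead of prescribing a trigger, we require online recovery of LC service within $k$ periods.

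**2) Longer and shorter memory (Section V):** Avoiding any loss takes a memory proportional to the longest period in the system. We bound the constant of proportionality, and also the safe pool when jobs are forgotten at their deadlines ($k=1$). Both bounds become tight as the LC utilization tends to 1.

**3) Size of the loss (Section VI):** Finite memory strictly reduces the safe pool whenever the utilizations are nontrivial in the sense of Section III-A. The worst-case factor is $e/(e-1)$ for $8\le k<\infty$ and $e$ for $k=1$. For $8\le k<\infty$ we also find the optimal speedup factor, which is about $1.369$.

## II. Related Work

The closest work is [2], whose journal version [3] adds budget reclamation. Its analysis reduces the dynamic model to EDF-VD, which has the optimal speedup factor $4/3$ in the static model [4]. Our baseline for unlimited memory, the inequality $b\le sx$ below, is not new. It is the test of [2], [4] when LC tasks may be dropped, and Liu et al. [5] state it for static budgets with degraded service. Other related studies fall into two groups.

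**1)** The first group delays or softens the mode-switch. Hu et al. [6] share and replenish an overrun budget on top of per-task budgets. Chen et al. [7] degrade LC service one overrun at a time.

**2)** The second group shortens the return to LC mode. It includes bounds on the service resetting time [8], the bailout protocol [9] and task-level switching back [10].

These studies design protocols and give sufficient conditions for them. To our knowledge, no earlier work bounds what an arbitrary scheduler can achieve when a shared pool has limited memory.

We take fluid service rates from [11], [12], [13]. Our main sufficiency proof is the standard EDF busy-interval argument with weights on time, in the manner of dual fitting. The constant $1/e$ in Section V-B is the classical oscillation threshold of the delay equation $v'(t)=-v(t-c)$ [14]. The factor $e$ also occurs in online speed scaling [15], where job sizes are known on arrival.

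## III. Dynamic MC Model with Limited Memory

### A. Task model

A sporadic task $\tau_i$ has period and relative deadline $T_i$, worst-case execution time $C_i$ and utilization $u_i=C_i/T_i$. A job released at $r$ has *window* $[r,r+T_i]$ and some *demand* of at most $C_i$. An online scheduler learns the demand only when the job completes. We write $T_J$ and $d_J$ for the period and deadline of job $J$, and $w_J(t)$ for the execution it has received by time $t$. The extreme periods are $T_{\min}$ and $T_{\max}$.

The LC and HC tasks have total utilizations $U_L$ and $U_H$. An LC task has degraded budget $\alpha_iC_i$, and $\alpha^*U_L=\sum\alpha_iu_i$, summed over LC tasks. The pool is $b$, written $\beta^*U_H$ in [2]. Let

$$s=1-U_L,\qquad \sigma=1-\alpha^*U_L,\qquad h=U_H,\qquad x=\frac{\sigma-h}{\sigma-s}.$$

Thus $s$ and $\sigma$ are the capacities left for HC tasks in the two modes, and $sx+\sigma(1-x)=h$.

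If $h\le s$, no mode-switch is needed. If $h\ge\sigma$, there is no spare capacity even in HC mode. We therefore assume that the utilizations are *nontrivial*, meaning $0<s<h<\sigma$. Then $0<x<1$. In this notation the test of [2] reads $b\le sx-\alpha^*U_L(1-x)$.

### B. Runtime strategy and service guarantees

Give each HC task a *horizon* $H_i\ge T_i$. A job released at $r$ is *remembered* during $[r,r+H_i]$. The charge against the pool is

$$Z(t)=\sum_{\tau_i\text{ HC}}z_i(t),\qquad z_i(t)=\max\{w_J(t)/T_i:\ J\text{ is a job of }\tau_i\text{ remembered at }t\},$$

where an empty maximum is 0. We speak of *memory $k$* when $H_i=kT_i$ for all $i$.

The system starts in LC mode and switches to HC mode as soon as $Z$ exceeds $b$. At an idle instant it is *reset*: it returns to LC mode and erases its history. Memory $\infty$ gives MEBA. Our proofs need only that no reset occurs while an HC job is pending.

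**Definition 1 (MC-schedulable).** A task system is MC-schedulable by an algorithm if the following hold for every job sequence:

1. Every HC job meets its deadline.
2. Every LC job receives its demand up to $\alpha_iC_i$ within its window.
3. An LC job receives its whole demand if the system is in LC mode throughout its window.

The second requirement we study mentions neither modes nor triggers. Define $\bar Z(t)$ like $Z(t)$, but with each job's actual demand in place of $w_J(t)$ and without resets.

**Definition 2 (Recovering).** An online scheduler is recovering if it always satisfies conditions 1 and 2, and gives an LC job its whole demand whenever $\bar Z\le b$ throughout that job's window.

A pool is *safe* for $(U_L,U_H,\alpha^*)$ if every task system with these parameters is MC-schedulable by some algorithm. Let $b_k$ be the supremum of the safe pools under memory $k$.

**Example 1.** Take an LC task with $(T,C)=(20,16)$, a fast HC task $(20,1)$ and a slow HC task $(20000,11000)$. With $\alpha^*=0$, the test of [2] accepts $b=0.1$. Now use memory 8, and divide time into slots of length 20. The slow task releases a job at time 0, and the LC task releases one in every slot. The fast task releases jobs in slots 0–299 and 570–999. All demands are maximal.

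In LC mode the slow job gains at most 3 units per completed slot at first, and at most 4 from slot 300 on. Even if it takes all of the current slot, it has at most 948 units while the early fast jobs are remembered, and at most 1996 up to the end of slot 569. So $Z<0.1$ throughout slots 0–569. The slow job thus enters slot 570 with at most 1980 units and ends with at most $1980+430\cdot19=10150$. No algorithm meets all the requirements.

One reading of the question in [2] replaces each task's maximum by its *mean* over the busy interval. Then no positive pool is safe. Let a slow job keep the interval busy, while a fast task of utilization $u\in(s,h)$ issues many negligible jobs and then one maximal job. Its mean hardly moves. But if the LC task has the same period, that period is overloaded, since $U_L+u>1$. We therefore keep the maximum and vary the horizon.

### C. Scheduling strategy

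Our positive results use one scheduler, **EDF-S** (EDF in a server).

- In LC mode, each pending LC job runs at rate $u_i$, and the server has rate $s$.
- In HC mode, these rates are $\alpha_iu_i$ and $\sigma$.
- The server runs HC jobs by earliest actual deadline, with a fixed tie-breaking order.

Its *recovering variant* has no resets and uses the LC-mode rates exactly when $Z(t)\le b$. Between instants at which jobs are forgotten, $Z$ is continuous and nondecreasing. So the rates change finitely often in bounded time. Both variants meet their LC obligations by construction, the second because $Z\le\bar Z$. Only HC deadlines need proof.

For $t\le d$, call $[t_0,t)$ *$d$-busy* if an HC job with deadline at most $d$ is pending at each of its instants, and $t_0$ is minimal with this property. No reset occurs in such an interval, and the server works only on jobs whose windows lie in $[t_0,d]$. When analysing it we compute $Z$ from these jobs alone. This can only lower $Z$, and it makes $Z$ left-continuous.

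Suppose the first deadline miss is at $d$. Rescale time so that the $d$-busy interval ending at $d$ is $[0,1)$, and call it the *failure interval*. Let $\lambda$ be the time in it for which the server has rate $s$, and let $\eta>0$ be the work due at time 1 that is left unfinished. The jobs with windows in $[0,1]$ demand at most $h$ in total. Hence $s\lambda+\sigma(1-\lambda)+\eta\le h$, and so

$$\lambda>x. \tag{1}$$

## IV. Schedulability Test

For $0\le u\le b<s$, define

$$\ell(u)=\frac{b-u}{s-u}+\ln\frac{s}{s-u},\qquad F(u)=\ell(u)+\frac{h-b-u}{\sigma-u}.$$

Our test is

$$F(u)\le1\quad\text{for all }\ 0\le u\le\min\{b,\,h-b\}. \tag{2}$$

Here $F(u)$ is the response time, in periods, that a fast task of utilization $u$ can force on a slow task of utilization $h-u$. The case $u=0$ of (2) is exactly $b\le sx$.

**Theorem 1.** Let $0\le b<s$.

**(a)** If (2) fails, then for every finite $k$ there is a system of at most three tasks with parameters $(U_L,U_H,\alpha^*)$ with the following property. Under memory $k$ and any pool of at least $b$, it is not MC-schedulable, even by a clairvoyant algorithm, and it has no recovering scheduler.

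**(b)** If (2) holds and $k\ge8$, then under memory $k$ and pool $b$ every system with these parameters is MC-schedulable by EDF-S, and the recovering variant satisfies Definition 2.

### A. Lower bound

We state the construction in a form that Section V can reuse.

**Lemma 1.** Suppose $H_i\le kT_i+\mu T_{\max}$, with $k<\infty$ and $\mu\ge0$. Let $0\le u<h$ and $0<\lambda\le1$. Let $p:(-\infty,\lambda]\to[0,\min\{u,s\}]$ be nonincreasing, and put $y(t)=\int_0^t(s-p)$. Assume that

$$\sup_{0\le t\le\lambda}\big[y(t)+p(t-\mu)\big]<b \tag{3}$$

and

$$y(\lambda)+(\sigma-u)(1-\lambda)<h-u. \tag{4}$$

Then some system of at most three tasks with parameters $(U_L,U_H,\alpha^*)$ is not MC-schedulable, and has no recovering scheduler, for any pool of at least $b$.

*Proof.* Let $\varepsilon=1/n$ for a large integer $n$. Take the following tasks, omitting the fast one if $u=0$.

| Task | Criticality | Period | Utilization |
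|---|---|---|---|
| LC task, with $\alpha_i=\alpha^*$ | LC | $\varepsilon$ | $U_L$ |
| fast | HC | $\varepsilon$ | $u$ |
| slow | HC | $1$ | $h-u$ |

Let slot $j$ be $I_j=[j\varepsilon,(j+1)\varepsilon]$, and let $m=\lfloor\lambda/\varepsilon\rfloor$. The slow task releases a maximal job at time 0, and the LC task releases one in every slot. The fast job of slot $j$ has demand $\int_{I_j}p$ if $j<m$, and $u\varepsilon$ otherwise. Demand zero means that no job is released.

Suppose an algorithm satisfies either definition. We show by induction that it serves the LC job of each slot $j<m$ in full.

If this holds for the earlier slots, the slow job has received at most $y(j\varepsilon)$ at the start of $I_j$, and at most $y(j\varepsilon)+\varepsilon$ by its end. Put $t=\max\{0,(j-k)\varepsilon\}$, so that $y(j\varepsilon)\le y(t)+k\varepsilon$. A fast job from slots $0,\dots,j$ that is remembered during $I_j$ was released no earlier than $t-\mu$. Its demand is therefore at most $\varepsilon p(t-\mu)$. By (3), for small $\varepsilon$,

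$$Z\le y(t)+p(t-\mu)+(k+1)\varepsilon<b-\varepsilon\quad\text{on }I_j.$$

Under Definition 1, the system is thus still in LC mode, and the LC job must be served in full.

Under Definition 2, consider a second job sequence with no releases after slot $j$, in which the slow job has demand $y(j\varepsilon)+2\varepsilon$. This demand is legal for small $\varepsilon$ by (4). An online scheduler cannot distinguish the two sequences before the end of $I_j$. In the second, $\bar Z<b$ on $I_j$, so again the LC job must be served in full.

In each slot from $m$ on, the LC and fast jobs take at least $(\alpha^*U_L+u)\varepsilon$. The slow job therefore receives at most $y(\lambda)+(\sigma-u)(1-\lambda)+\varepsilon$ by time 1. By (4), it misses its deadline when $\varepsilon$ is small. ∎

*Proof of Theorem 1(a).* Since $b=0$ passes (2), we have $b>0$. By continuity, (2) also fails for some $b'<b$ and some $u\le\min\{b',h-b'\}$. In this proof, compute $\ell$ and $F$ with $b'$.

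Let $y(0)=0$ and $y'=s-p$, where $p=\min\{u,b'-y\}$. Put $p=u$ at negative times. So the fast task uses as much of the remaining pool as it can.

The function $y$ reaches $b'-u$ at time $(b'-u)/(s-u)$. Its slope $s-b'+y$ then grows exponentially from $s-u$ to $s$, so it reaches $b'$ at time $\ell(u)$. Continued with slope $\sigma-u$, it reaches $h-u$ at time $F(u)>1$. Hence (3) and (4) hold with $\mu=0$ and $\lambda=\min\{1,\ell(u)\}$. ∎

### B. Sufficiency

*Proof of Theorem 1(b).* We treat both variants together. Suppose there is a failure interval. Let $S$ be the set of its instants at which the server has rate $s$. Then $Z\le b$ on $S$, and $|S|=\lambda>x\ge b/s$ by (1) and (2).

*Step 1: weights.* Fix $a\in(0,\lambda]$. Let $\theta$ be the first time with $|S\cap[0,\theta]|=\lambda$. Let $E$ be what remains of $S\cap[0,\theta)$ after its first $a$ units of time are removed. Define

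$$V(t)=\frac{\lambda}{a}\,e^{-|E\cap[0,t]|}\quad(t<\theta),\qquad V(t)=1\quad(t\ge\theta).$$

Since $te^{-t}$ increases on $[0,1]$, we have $V(\theta^-)=(\lambda/a)e^{a-\lambda}\ge1$. So $V$ is nonincreasing.

Let $\omega$ be the measure with density $V$ on $E$ and an atom of mass $V(\theta^-)-1$ at $\theta$. Then

$$V(t)=1+\omega((t,1]),$$

and $\omega$ has total mass $\lambda/a-1$. Left-continuity gives $Z(\theta)\le b$, so $\int Z\,d\omega\le b(\lambda/a-1)$. Finally, put

$$K=\int_{[0,1]\setminus S}V\ \ge\ 1-\lambda,\qquad \Lambda=\int_{[0,1]\setminus E}V=\lambda+K\ \ge\ 1.$$

*Step 2: weighted demand.* Fix an HC task $\tau_i$ and a level $p\in(0,u_i]$. Consider its jobs with windows in $[0,1]$ and demand at least $pT_i$. Let $r_j$ be their release times. Let $t_j$ be the time at which job $j$ has first received $pT_i$. If this does not happen by time 1, the job's deadline is 1, and we put $t_j=1$.

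Since $k\ge8$, we have $z_i\ge p$ on the part of $\mathcal C_p=\bigcup_j(t_j,r_j+8T_i]$ that lies in $[0,1]$. Lemma 2 in the Appendix shows that

$$T_i\sum_jV(t_j)\le\omega(\mathcal C_p)+\Lambda.$$

Integrate this over $p$. The left side becomes the task's execution weighted by $V$, plus its unfinished work, which has weight $V(1)=1$. The right side becomes at most $\int z_i\,d\omega+\Lambda u_i$.

Now sum over the HC tasks. With $u=s(1-e^{a-\lambda})$, the server's weighted output is $s\lambda$ on $S\setminus E$, $u\lambda/a$ on $E$, and $\sigma K$ elsewhere. Therefore

$$s\lambda+\frac{u\lambda}{a}+\sigma K+\eta\le b\Big(\frac{\lambda}{a}-1\Big)+h(\lambda+K).$$

As $\sigma>h$, we may replace $K$ by its lower bound $1-\lambda$. This gives

$$s\lambda+\sigma(1-\lambda)+\eta\le h-b+\lambda\,\frac{b-u}{a}. \tag{5}$$

*Step 3: choice of $a$.* Recall that $\ell(0)=b/s<\lambda$ and $\ell(b)=\ln\frac{s}{s-b}$.

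- If $\lambda>\ell(b)$, let $a\to0$. Then $u$ tends to a limit above $b$, and the right side of (5) tends to $-\infty$. This is impossible.
- If $\lambda=\ell(b)$, let $a\to0$. Then $u\to b$ and $(b-u)/a\to s-b$.
- If $\lambda<\ell(b)$, pick $u\in(0,b)$ with $\ell(u)=\lambda$, and set $a=(b-u)/(s-u)$. This agrees with $u=s(1-e^{a-\lambda})$, and $(b-u)/a=s-u$.

In both possible cases we obtain $u\in[0,b]$ with $\ell(u)=\lambda$, and (5) becomes

$$(\sigma-u)(1-\lambda)+\eta\le h-b-u.$$

Hence $u<h-b$ and $F(u)>1$, which contradicts (2). ∎

## V. Determination of the Memory Horizon

### A. Horizons that lose nothing

Without the fast task, the proof of Lemma 1 does not use the horizon. If $b>sx$, it applies with $u=0$, $p=0$ and $\lambda$ slightly above $x$. So no pool above $sx$ is ever safe. The next theorem shows that $b_\infty=sx$ and bounds the memory needed to attain this pool.

**Theorem 2.** Let $b=sx$.

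**(a)** If $H_i\le kT_i+\mu T_{\max}$ with $k<\infty$ and $0\le\mu<x(1-s/\sigma)$, then $b$ is not safe.

**(b)** If $H_i\ge2T_i+xT_{\max}$, then every system is MC-schedulable by EDF-S.

For $\alpha^*=0$, the two coefficients of $T_{\max}$ are $1-U_H$ and $(1-U_H)/U_L$.

*Proof.* (a) Choose $\mu'$ with $\mu<\mu'<x(1-s/\sigma)$, and a small $u>0$. Let $p(t)=u$ for $t<x-\mu'$ and $p(t)=0$ afterwards. Put $\lambda=x+u(x-\mu'-u)/s$, so that $y(\lambda)=sx-u^2$.

Where $p(t-\mu)>0$, we have $y(t)+u\le s(x-\mu'+\mu)+u<sx$. Elsewhere $y(t)\le sx-u^2$. So (3) holds. The right side of (4) exceeds the left by

$$\frac us\big(x(\sigma-s)-\sigma\mu'\big)+O(u^2),$$

which is positive for small $u$. Lemma 1 applies.

(b) Consider the schedule up to the first miss, if there is one. By (1), it suffices to show that every $d$-busy interval $[t_0,t)$ spent in LC mode satisfies

$$t-t_0\le x(d-t_0). \tag{6}$$

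We prove (6) for $t\le nT_{\min}$ by induction on $n$. The case $n=0$ is trivial.

Applied with $d=d_J$, (6) implies that job $J$ is pending in LC mode for at most $xT_J$ after its release. So by the induction hypothesis, up to time $(n+1)T_{\min}$ no HC job executes in LC mode more than $xT_{\max}+T_{\min}$ after its release.

Take an interval as above with $t\le(n+1)T_{\min}$, and fix $v\in[t_0,d]$. Consider the jobs served in the interval whose windows contain $v$ in their interior. They belong to distinct tasks. At time $v'=\min\{t,\,v+xT_{\max}+T_{\min}\}$, each has already received $w_J(t)$ and is still remembered. Their values $w_J(t)/T_J$ therefore sum to at most $Z(v')\le b$. Integrating over $v$ gives $s(t-t_0)\le b(d-t_0)$, which is (6). ∎

### B. The shortest horizon

With memory 1, only the current job of each task is charged. Define

$$\psi(x)=\max_{1\le\gamma\le1/(1-x)}\frac{\ln\gamma}{\gamma}=\begin{cases}(1-x)\ln\dfrac1{1-x},&x\le1-1/e,\\[2mm] 1/e,&x\ge1-1/e.\end{cases}$$

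By the *high-load limit* we mean $U_L\to1$ with $\alpha^*$ and $U_H$ fixed, where $0<U_H<1-\alpha^*$. In this limit $s\to0$ and $x\to x_0=1-U_H/(1-\alpha^*)$.

**Theorem 3.** If $b\le s\psi(x)$, then every system is MC-schedulable by EDF-S under any memory $k\ge1$. In the high-load limit, $b_1/s\to\psi(x_0)$.

*Proof of sufficiency.* Choose $\gamma\in[1,1/(1-x)]$ with $e^{\gamma b/s}\le\gamma$. Suppose there is a failure interval. It contains no reset, so its LC-mode part is the initial segment of length $\lambda$. For $t\le\lambda$ and $v,d\in[t,1]$, define

$$M_t(v)=\sum_{J:\,d_J>v}\frac{w_J(t)}{T_J},\qquad \Phi_d(t)=\int_t^d e^{\gamma M_t(v)/s}\,dv,$$

where the sum is over the HC jobs with windows in $[0,1]$. Each task contributes at most one nonzero term, and that job is remembered at $t$. So $M_t(v)\le Z(t)\le b$, and the integrand lies in $[1,\gamma]$.

While the server runs a job $J$ with $d_J\le d$, we have, at all but finitely many instants,

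$$\Phi_d'(t)=-e^{\gamma M_t(t)/s}+\frac{\gamma}{T_J}\Phi_{d_J}(t)\ \ge\ \frac{\gamma}{T_J}\big(\Phi_{d_J}(t)-T_J\big). \tag{7}$$

We claim that $\Phi_{d_J}(t)\ge T_J$ whenever $J$ is pending and $t\le\lambda$. We use induction in order of EDF priority. The claim holds at the release of $J$, because the integrand is at least 1. While a job of higher priority runs, $\Phi_{d_J}$ does not decrease, by (7) and the induction hypothesis. While $J$ itself runs, (7) shows that $e^{-\gamma t/T_J}(\Phi_{d_J}(t)-T_J)$ does not decrease. This proves the claim.

By (7), $\Phi_1$ is then nondecreasing on $[0,\lambda]$. Hence

$$1=\Phi_1(0)\le\Phi_1(\lambda)\le\gamma(1-\lambda).$$

So $\lambda\le1-1/\gamma\le x$, which contradicts (1).

*Proof of the limit.* Let $c>\psi(x_0)$. We show that no pool $b\ge cs$ is safe once $s$ is small. Choose $\lambda\in(x_0,1)$ and $c'$ with $\psi(\lambda)<c'<c$. For an integer $m$, put $q=c'/m$ and $v_0=\lambda$. For $j\ge1$, define

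$$D_j=\begin{cases}1,&j\le m,\\ v_{j-m-1},&j>m,\end{cases}\qquad v_j=v_{j-1}-qD_j. \tag{8}$$

By Lemma 3 in the Appendix, for all large $m$ there is a first index $n$ with $v_n\le0$. Fix such an $m$ with $(m+1)q<c$, and redefine $v_n=0$. Then $D_1\ge\dots\ge D_n>0$ and $D_j\ge v_{j-1}$. None of these numbers depends on $s$.

The system has the following tasks:

- For $j=1,\dots,n$, an HC *helper* with period $D_j$ and execution time $s(v_{j-1}-v_j)$. Its utilization is at most $sq$.
- A *main* HC task with period 1 and the remaining HC utilization, which is at least $h-snq$.
- The LC task of Lemma 1, with a small period $\varepsilon$.

Each HC task releases one maximal job at time 0. The LC task releases maximal jobs periodically.

Suppose an algorithm meets all requirements and is in LC mode up to a time $t\in(v_j,v_{j-1}]$. The HC jobs have then received at most $st+\varepsilon$ in total.

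The helpers with index above $j$ have total demand $sv_j$, and those already forgotten are complete. Those still remembered have deadline at least $t>v_j$. By (8) their index is at most $j+m$, so there are at most $m$ of them. Let $R$ be their unfinished work. Their periods are at most $D_j$, so they contribute at most $msq-R/D_j$ to $Z(t)$.

All other HC jobs have period at least $D_j$. Together they have received at most

$$st+\varepsilon-(sv_j-R)\le sqD_j+\varepsilon+R.$$

Hence $Z(t)\le(m+1)sq+\varepsilon/D_n$, which is below $cs$ for small $\varepsilon$. As $Z$ has no upward jumps, no switch occurs by time $\lambda$.

The main job therefore receives at most $s\lambda+\sigma(1-\lambda)+\varepsilon$. As $s$ and $\varepsilon$ tend to 0, this tends to $(1-\alpha^*)(1-\lambda)<h$, while its demand tends to $h$. So it misses its deadline. ∎

## VI. Evaluation

We now quantify the loss analytically and compare it with the static model.

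### A. Size of the safe pool

**Corollary 1.** For every finite $k$ we have $b_k<b_\infty=sx$. For $8\le k<\infty$ we have $b_k\ge s(1-e^{-x})$, and $b_k/s\to1-e^{-x_0}$ in the high-load limit. Over all nontrivial utilizations,

$$\sup\frac{b_\infty}{b_k}=\frac{e}{e-1}\quad(8\le k<\infty),\qquad \sup\frac{b_\infty}{b_1}=e.$$

*Proof.* At $b=sx$ we have $F(0)=1$ and $F'(0)=x/s-x/\sigma>0$. So (2) fails at $sx$, and by continuity slightly below it. Theorem 1(a) gives $b_k<sx$.

Let $b=s(1-e^{-x})$. Since $\ell'(u)=(b-u)/(s-u)^2\ge0$, we have $\ell(u)\le\ell(b)=x$. Also $(s-u)\ell(u)\le b$, because $\ln\frac{s}{s-u}\le\frac{u}{s-u}$. Writing $\ell=\ell(u)$, the inequality $F(u)>1$ would give

$$h>b+u\ell+\sigma(1-\ell)\ge s\ell+\sigma(1-\ell)\ge h.$$

So (2) holds. Conversely, let $b=cs$ with $1-e^{-x_0}<c<1$. In the high-load limit, $F(b)\to\ln\frac1{1-c}+1-x_0>1$, so (2) fails.

By concavity, $1-e^{-x}\ge(1-1/e)x$ and $\psi(x)\ge x/e$. These bound the two ratios. Letting $x_0\to1$ in the high-load limits shows that both bounds are tight. ∎

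In particular, when $\alpha^*=0$, the largest pool accepted in [2] is unsafe under every finite memory. The table shows the high-load limit of $b_k/(1-U_L)$.

| $x_0$ | $k=1$ | $8\le k<\infty$ | $k=\infty$ |
|---|---|---|---|
| 0.25 | 0.216 | 0.221 | 0.250 |
| 0.50 | 0.347 | 0.393 | 0.500 |
| 0.75 | 0.368 | 0.528 | 0.750 |
| 0.90 | 0.368 | 0.593 | 0.900 |

### B. Speedup factor

The usual benchmark consists of the systems that fit on a unit-speed processor in each mode separately:

$$U_L+b\le1,\qquad U_H+\alpha^*U_L\le1.$$

With unlimited memory, the optimal speedup factor is $4/3$, by [4] and the reduction in [2]. Let $\varphi=(1+\sqrt5)/2$, and let $g\approx0.2696$ be the root in $(0,1)$ of $ge^{-g}=\varphi^{-2}e^{-1/\varphi}$.

**Corollary 2.** For $8\le k<\infty$, the least speed at which every benchmark system is MC-schedulable under memory $k$ is $1/(1-g)\approx1.369$. The same holds for the existence of a recovering scheduler.

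*Proof.* Running at this speed multiplies the utilizations and the pool by $1-g$. Then $s-b\ge g$, $\sigma-h\ge g$ and $\sigma\le1$. If $h\le s$, the server always has rate at least $h$ and misses no deadline.

Otherwise, suppose (2) fails at $u$, and put $s_0=b+g\le s$. Then

$$\ell(u)>\frac{\sigma-h+b}{\sigma-u}\ge\frac{s_0}{1-u}.$$

Replacing $s$ by $s_0$ does not decrease $\ell(u)$. Call the new value $\ell$, and put $a=(b-u)/(s_0-u)<1$. Then $s_0-u=s_0e^{a-\ell}=g/(1-a)$. The function $(1+1/\ell)e^{\ell}$ is minimized over $\ell>0$ at $\ell=1/\varphi$, where it equals $e^g/g$. Hence

$$1>\frac{s_0}{\ell}+u=\frac{g}{1-a}\Big[\Big(1+\frac1\ell\Big)e^{\ell-a}-1\Big]\ge\frac{e^{g-a}-g}{1-a}\ge1,$$

a contradiction. So Theorem 1(b) applies.

For tightness, take the scaled parameters

$$\sigma=1,\quad h=1-g,\quad s=\frac{\varphi^{-2}}{1-g}\approx0.523,\quad b=s-g\approx0.253,\quad u=s-\frac{g}{1-g}\approx0.154.$$

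They come from a benchmark system, and $u<\min\{b,h-b\}$. They give $a=g$ and $\ell=1/\varphi$, so $F(u)=1$. A slightly slower processor lowers $s$ and $\sigma$ while leaving $b$, $h$ and $u$ unchanged, which makes $F(u)>1$. Since $F$ is invariant under a common rescaling of these five quantities, Theorem 1(a) applies. ∎

### C. Comparison with static budgets

Static budgets allow immediate recovery with no loss. Suppose each HC task has budget $c_iT_i$, where $c_i\le u_i$ and $\sum c_i\le sx$. We use the fluid rates of [12]. A job runs at rate $u_if(c_i/u_i)$ until it has used its budget, and at rate $\sigma u_i/h$ afterwards, where

$$f(z)=\frac{z}{1-(1-z)h/\sigma}.$$

The two phases together last at most $T_i$. Since $f\le1$, the total HC rate never exceeds $\sigma$. Since $f$ is concave and increasing, the first-phase rates sum to at most $hf(sx/h)=s$. So LC tasks need to be slowed only while some job is actually running beyond its budget.

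The loss in Theorem 1 therefore arises from requiring pooling and recovery together. Either one alone is compatible with the total budget $sx$.

## VII. Conclusion

We studied how far the mode-switch in the dynamic MC model can be postponed by forgetting old jobs. For guarantees based on utilizations, a memory of eight periods is as good as any longer finite one, and every finite memory is worse than that of MEBA. Retaining the full pool takes a horizon proportional to the longest period.

Several questions remain open. For $1\le k<8$ we have shown $s\psi(x)\le b_k\le b_8$, but we have determined $b_k$ only for $k=1$ in the high-load limit. The two constants in Theorem 2 also meet only in that limit. The positive parts of Theorems 2 and 3 concern Definition 1, and we have not extended them to recovering schedulers. Finally, EDF-S relies on processor sharing, and it would be useful to attain (2) with few preemptions per job.

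## Appendix: Proofs

**Lemma 2.** Let $V$, $E$, $\theta$, $\omega$ and $\Lambda$ be as in Step 1 of the proof of Theorem 1(b). Let $t_j\in[r_j,r_j+T]\subseteq[0,1]$ for $j=1,\dots,n$, with $r_{j+1}\ge r_j+T$. Put $\mathcal C=\bigcup_j(t_j,r_j+8T]$. Then

$$T\sum_{j=1}^nV(t_j)\le\omega(\mathcal C)+\Lambda.$$

*Proof.* Assume $n\ge1$. Each connected component of $\mathcal C$ comes from consecutive indices $f,\dots,l$ and has the form $(t_f,r_l+8T]$. Call a component *early* if its right endpoint is less than $\theta$.

If no component is early, then $\mathcal C$ contains $(t_1,\theta]$, which may be empty. Since $nT\le1$ and $\omega$ has no mass after $\theta$,

$$T\sum_jV(t_j)\le V(t_1)=1+\omega((t_1,1])\le\Lambda+\omega(\mathcal C).$$

Now suppose some component is early. For any consecutive indices $f,\dots,l$,

$$T\sum_{j=f}^lV(t_j)\le2TV(t_f)+\int_{t_f}^{\max\{t_f,r_l\}}V. \tag{9}$$

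Indeed, the first two terms are each at most $TV(t_f)$. For $j\ge f+2$ we have $TV(t_j)\le\int_{r_j-T}^{r_j}V$, and these intervals do not overlap and lie in $[t_f,r_l]$.

Let $(t_f,c]$ be an early component, with indices $f,\dots,l$. As $c<\theta\le1$, the definition of $V$ gives $V(t_f)\le eV(c)$. Define the component's *surplus* as

$$\int_{t_f}^cV-T\sum_{j=f}^lV(t_j).$$

If $l=f$, the component has length at least $7T$, so the surplus is at least $(7-e)TV(c)$. If $l>f$, then $r_l\ge t_f$, and (9) gives a surplus of at least $(8-2e)TV(c)$. In both cases the surplus is at least $2TV(c)$.

Let $c$ now be the right endpoint of the last early component. If any indices remain after it, let $f'$ be the first. Then $t_{f'}\ge c$, and by (9) the remaining indices contribute at most $2TV(c)+\int_{t_{f'}}^1V$. The surplus of the last early component pays for the first of these terms. Hence

$$T\sum_jV(t_j)\le\int_{\mathcal D}V,$$

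where $\mathcal D$ is the union of the early components and, if $f'$ exists, the interval $(t_{f'},1]$.

The component that starts at $t_{f'}$ is not early, so it contains $(t_{f'},\theta]$. Thus $\mathcal D\cap E\subseteq\mathcal C$, and

$$\int_{\mathcal D}V=\int_{\mathcal D\cap E}V+\int_{\mathcal D\setminus E}V\le\omega(\mathcal C)+\Lambda.\qquad∎$$

**Lemma 3.** Let $0<\lambda<1$ and $c'>\psi(\lambda)$. For all large $m$, the sequence $v_j$ defined by (8), with $v_0=\lambda$ and $q=c'/m$, has a nonpositive term.

*Proof.* Suppose all terms are positive. They then decrease, so $P(\zeta)=\sum_{j\ge0}v_j\zeta^j$ has radius of convergence at least 1. By (8),

$$P(\zeta)=\frac{\lambda-q(\zeta+\dots+\zeta^m)}{1-\zeta+q\zeta^{m+1}}.$$

Put $\Gamma=1/(1-\lambda)$. Since $c'>\psi(\lambda)$, we have $e^{\gamma c'}>\gamma$ for all $\gamma\in[0,\Gamma]$.

At $\zeta=1+\gamma q$, the denominator divided by $q$ tends to $e^{\gamma c'}-\gamma$ as $m\to\infty$, uniformly for $\gamma\in[0,\Gamma]$. So for large $m$ the denominator is positive on $[1,1+\Gamma q]$. At $\zeta=1+\Gamma q$, the numerator tends to

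$$\lambda-\frac{e^{\Gamma c'}-1}{\Gamma}<\lambda-\frac{\Gamma-1}{\Gamma}=0.$$

Pringsheim's theorem [16, Theorem IV.6] states that a power series with nonnegative coefficients and finite radius of convergence $\rho$ is singular at $\zeta=\rho$. Since $P$ has no singularity on $[1,1+\Gamma q]$, its radius of convergence exceeds $1+\Gamma q$. For large $m$, a series of positive terms thus converges at $1+\Gamma q$ to a negative value, which is impossible. ∎
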